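# Converse Theorems for the Tikhonov-Browder Regularization of Non-Monotone Multi-valued Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what convergence of the Tikhonov-Browder method implies for a finite-dimensional variational inequality whose mapping is upper semicontinuous with convex compact values, but need not be monotone. A known weak coercivity condition is shown to be necessary, as well as sufficient, for the regularized solutions to stay bounded for every strongly convex stabilizer. Under this condition, if all sequences of regularized solutions converge for every quadratic stabilizer, then the solution set is convex and the limit is the normal solution. If convergence is assumed only for condition numbers below $\kappa>1$, the limit of the classical method is still Lipschitz in the reference point and is a nearest solution up to a factor. Both constants equal $(\kappa+1)/(\kappa-1)$ and are sharp. We also give versions for almost every stabilizer and for Hilbert spaces, and an exact criterion for convergence in the presence of errors.

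**Key words:** Multi-valued variational inequalities, regularization method, coercivity conditions, normal solution, converse theorems, order monotonicity.

## 1 Introduction

Let $X\subseteq R^n$ be a closed convex set and let $G$ assign a nonempty set $G(x)\subseteq R^n$ to each $x\in X$. The multi-valued *variational inequality* (MVI) asks for a point $x^*\in X$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,x-x^*\rangle\ge 0\quad\forall x\in X. \tag{1}$$

Its solution set is denoted by $X^*$. Put $T=G+N_X$, where $N_X$ is the normal cone mapping and $T(x)=\emptyset$ outside $X$. Then (1) reads $0\in T(x^*)$. The Tikhonov-Browder method chooses a strongly convex *stabilizer* $\varphi$ and solves the perturbed problems

$$0\in T(x)+\varepsilon\nabla\varphi(x) \tag{2}$$

with $\varepsilon\to0$. The classical choice is $\varphi_a(x)=\frac12\|x-a\|^2$, where $a$ is a reference point. If $G$ is monotone and (1) is solvable then, under the usual continuity assumptions, $X^*$ is convex and the solutions of (2) converge to the *normal solution*, that is, the minimizer of $\varphi$ over $X^*$; see [2, 3].

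Much work has been devoted to removing monotonicity from this theorem. For $P_0$ complementarity problems with a nonempty bounded solution set, the regularized solutions are bounded [4]. Their limit points are weakly Pareto minimal, and the whole trajectory converges for polynomial data [5]. Konnov [6] and Allevi, Gnudi and Konnov [1] dispensed with monotonicity altogether. They proved that, under a weak coercivity condition, the regularized solutions are bounded and their limit points solve (1). Related sufficient conditions appear in [7]–[10]. For pseudomonotone mappings, coercivity of this type is equivalent to solvability [11].

These results leave two questions. Can the coercivity condition be weakened further? And if the method converges for a non-monotone problem, which solution does it select? In this paper we answer both questions when the stabilizer is allowed to vary and $G$ is upper semicontinuous with convex compact values.

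Theorem 1 shows that the condition of [1, 6] is equivalent to boundedness of the regularized solutions for all stabilizers. Our main result, Theorem 3, is a converse of the Tikhonov-Browder theorem under this condition: *if the method converges for every quadratic stabilizer, then $X^*$ is convex and the limit is the normal solution.* Here convergence refers to all choices of solutions of (2), not to a selected branch. The theorem has a sharp quantitative form for stabilizers with bounded condition number. It also holds when convergence is known only for almost every quadratic stabilizer, with a closed subset of $X^*$ in place of $X^*$. We derive it from a result on arbitrary approximation schemes with solvable perturbed problems (Theorem 2), which also yields a Hilbert space version (Theorem 4). Theorem 5 characterizes the problems for which the method converges for all stabilizers with errors of order $o(\varepsilon)$. We use it to prove convergence to the normal solution for a class of non-monotone partitionable and oligopolistic problems.

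The closest analogue of Theorem 3 known to us is the Bunt-Motzkin theorem [12], by which a closed set in $R^n$ with unique nearest points is convex. There the selection rule is given, whereas here it must be identified and no function is being minimized. One metric does not suffice for this: for accretive mappings the classical method selects a sunny nonexpansive retraction [13], which need not be a nearest point map. Our proof glues quadratic stabilizers along hyperplanes. Its counting step follows the outmap description of unique sink orientations of cubes by Szabó and Welzl [14]. The construction in Theorem 1 is in the spirit of Afriat's interpolation [15].

## 2 Preliminary Results

A *K-mapping* is an upper semicontinuous mapping with nonempty convex compact values. We use the following assumptions from [1].

**(A1)** *$X$ is a nonempty closed convex subset of $R^n$.*

**(A2)** *$G$ is a K-mapping on $X$.*

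**(A3)** *There is a nonempty compact set $D\subseteq X$ such that each $x\in X\setminus D$ admits a point $y\in D$ with*

$$\langle g,x-y\rangle\ge0\quad\forall g\in G(x).$$

This is the form of (A3) used in the proofs of [1]; the display there has $x$ and $y$ interchanged. Under (A1) and (A2) the graph of $T$ is closed, and so is $X^*$.

**Proposition 1** ([1, Proposition 2]). *Under (A1)–(A3), the set $X^*$ is nonempty.*

By a *stabilizer* we mean a function $\varphi\in C^1(R^n)$ that is strongly convex on $X$. A *quadratic stabilizer* is a quadratic polynomial with positive definite Hessian $H_\varphi$. Its *condition number* is $\lambda_{\max}(H_\varphi)/\lambda_{\min}(H_\varphi)$. Polynomials of degree at most two, taken modulo constants, form a space $\mathcal Q$ of dimension $N=n(n+3)/2$. "Almost every" refers to Lebesgue measure on $\mathcal Q$. Matrix norms are spectral norms.

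**Definition 1.** A sequence $\{x^k\}$ is an *inexact sequence* for $\varphi$ if

$$\varepsilon_ke^k\in T(x^k)+\varepsilon_k\nabla\varphi(x^k)$$

for some positive $\varepsilon_k\to0$ and some $e^k\to0$. It is an *exact sequence* if one can take $e^k=0$. The method *converges for* $\varphi$ if every exact sequence converges.

Two exact sequences can be interlaced, so in the last case they all have the same limit.

We need two elementary facts.

**Lemma 1.** *Let $d,z\in R^n$ and $d\ne0$.*

*(i) If $\langle d,z\rangle>0$, then $Hd=z$ for some symmetric positive definite $H$.*

*(ii) There is a symmetric matrix $E$ with $Ed=z$ and $\|E\|=\|z\|/\|d\|$.*

**Proof.** In (i), take $H=I-dd^\top/\|d\|^2+zz^\top/\langle d,z\rangle$. In (ii), take a suitable multiple of a reflection or of the identity. □

**Lemma 2.** *There is a number $\delta=\delta(n)>0$ with the following property. For any $x\neq y$ in $R^n$ there are affine functions $\ell_1,\dots,\ell_N$ with unit gradients such that $\ell_i(x)<0<\ell_i(y)$, the squares $\ell_i^2$ form a basis of $\mathcal Q$, and each $q=\frac12\sum_ic_i\ell_i^2$ satisfies*

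$$\delta\sum_{i=1}^N|c_i|\le\max\left\{\|H_q\|,\ \frac{\|\nabla q(x)\|}{\|x-y\|}\right\}. \tag{3}$$

**Proof.** First let $x=0$ and let $y$ be the first coordinate vector. The affine functions with $\ell(x)<0<\ell(y)$ form a nonempty open set. A linear functional on $\mathcal Q$ that vanishes on their squares vanishes on all squares, because its value at $\ell^2$ is a polynomial in $\ell$. By polarization the functional is zero. Hence these squares contain a basis, and we normalize the gradients. Now (3) follows from the equivalence of norms on $\mathcal Q$.

The general case reduces to this one on replacing $q(z)$ by $t^{-2}q(x+tOz)$, where $t=\|x-y\|$ and $O$ is a suitable orthogonal matrix. □

## 3 Necessity of the Coercivity Condition

**Theorem 1.** *Under (A1) and (A2), the following assertions are equivalent:*

*(a) condition (A3) holds;*

*(b) for every stabilizer, problem (2) is solvable for all $\varepsilon>0$, and every inexact sequence is bounded and has all its limit points in $X^*$;*

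*(c) for every stabilizer of class $C^\infty$, every exact sequence is bounded.*

**Proof.** (a)⇒(b). This is the argument of [1] for a general stabilizer. Let $\mu$ be the modulus of strong convexity of $\varphi$ and let $K=\max_D\|\nabla\varphi\|$. Put

$$D'=\{x\in X\mid \operatorname{dist}(x,D)\le (K+1)/\mu\}.$$

For $x\in X\setminus D'$, take $y$ from (A3). If $g\in G(x)$ and $\|e\|\le1$, then

$$\langle g+\varepsilon(\nabla\varphi(x)-e),x-y\rangle\ge\varepsilon\|x-y\|\,(\mu\|x-y\|-K-1)>0.$$

Thus $G+\varepsilon\nabla\varphi$ satisfies (A3) with the set $D'$, and (2) is solvable by Proposition 1. The same inequality shows that each inexact sequence eventually lies in $D'$. Its limit points solve (1) because the graph of $T$ is closed.

(b)⇒(c) is obvious.

(c)⇒(a). Suppose that (A3) fails. Let $t$ be so large that $X(t)=\{y\in X\mid\|y\|\le t\}$ is nonempty. Then there is $x\in X$ with $\|x\|>t$ and

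$$\max_{y\in X(t)}\ \min_{g\in G(x)}\langle g,x-y\rangle<0.$$

By the minimax theorem, one element $g$ serves for all $y$. Hence we can choose successively $t_k\ge k$, $x^k\in X$ and $g^k\in G(x^k)$ such that

$$t_k<\|x^k\|<t_{k+1},\qquad \max_{y\in X(t_k)}\langle g^k,x^k-y\rangle<0. \tag{4}$$

Fix a convex function $\theta\in C^\infty(R)$ that vanishes on $(-\infty,-\frac12]$ and has $\theta'(0)=1$. Let $\omega_k\in C^\infty(R^n)$ equal $0$ for $\|x\|\le t_k/2$ and $1$ for $\|x\|\ge t_k$. Starting from $\psi_0(x)=\frac12\|x\|^2$, define

$$p^k=-\lambda_kg^k-\nabla\psi_{k-1}(x^k),\qquad \psi_k(x)=\psi_{k-1}(x)+\omega_k(x)\,\theta(\langle p^k,x-x^k\rangle).$$

By (4), we can take $\lambda_k\ge k$ so large that $\langle p^k,y-x^k\rangle\le-1$ for all $y\in X(t_k)$.

The $k$-th added term vanishes near $X(t_k)$, and on $X$ it coincides with the convex function $\theta(\langle p^k,x-x^k\rangle)$. Only finitely many terms are nonzero on any bounded set. Therefore $\varphi=\lim\psi_k$ is a $C^\infty$ stabilizer. The terms with index greater than $k$ vanish near $x^k$, so

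$$\nabla\varphi(x^k)=\nabla\psi_{k-1}(x^k)+p^k=-\lambda_kg^k.$$

Thus $\{x^k\}$ is an unbounded exact sequence with $\varepsilon_k=1/\lambda_k$, contrary to (c). □

Quadratic stabilizers alone do not suffice in (c), as the example $X=R$, $G(x)=-x$ shows.

## 4 Limits of General Approximation Schemes

In this section $T_1,T_2,\dots$ are arbitrary multi-valued mappings in $R^n$, possibly with empty values. The method (2) corresponds to $T_k=T/\varepsilon_k$, but $T_k$ may also contain penalty terms or perturbed data. Put

$$S_k(\varphi)=\{x\mid 0\in T_k(x)+\nabla\varphi(x)\}.$$

We assume throughout the section that the perturbed problems are solvable.

**(B)** *$S_k(\varphi)\neq\emptyset$ for every $k$ and every strongly convex $\varphi:R^n\to R$ with Lipschitz gradient.*

We call $\varphi$ *convergent*, with limit $R(\varphi)$, if $\sup\{\|x-R(\varphi)\|\mid x\in S_k(\varphi)\}\to0$.

Fix a nonempty open convex set $\mathcal H$ of symmetric positive definite matrices, and let $\mathcal U=\{\varphi\in\mathcal Q\mid H_\varphi\in\mathcal H\}$. For $\varphi\in\mathcal U$, let $\rho(\varphi)>0$ be the distance from $H_\varphi$ to the set of symmetric matrices outside $\mathcal H$. We consider two alternative assumptions.

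**(C1)** *Every $\varphi\in\mathcal U$ is convergent.*

**(C2)** *The graphs of the $T_k$ are closed, and almost every $\varphi\in\mathcal U$ is convergent.*

Neither assumption requires any uniformity in $\varphi$. The following lemma is what links the limits for different stabilizers.

**Lemma 3.** *Let $\varphi\in\mathcal U$, let $\ell_1,\dots,\ell_N$ be affine functions with unit gradients, and let $\sum_i|c_i|<\rho(\varphi)$. For $I\subseteq[N]=\{1,\dots,N\}$, put*

$$\varphi^I=\varphi+\tfrac12\sum_{i\in I}c_i\ell_i^2.$$

*Suppose that all $\varphi^I$ are convergent and that*

$$\ell_i(R(\varphi^I))\ne0\quad\text{for all } i \text{ and } I. \tag{5}$$

*Then the inequalities*

$$\ell_i(R(\varphi))<0<\ell_i(R(\varphi^{[N]})),\qquad i=1,\dots,N, \tag{6}$$

*cannot all hold.*

**Proof.** Put $A(z)=\{i\mid\ell_i(z)>0\}$, and let $\triangle$ denote symmetric difference. We show that the map

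$$I\mapsto I\,\triangle\,A(R(\varphi^I))$$

takes every subset $J\subseteq[N]$ as a value. Consider

$$\Phi=\varphi+\tfrac12\sum_{i\notin J}c_i\max\{\ell_i,0\}^2+\tfrac12\sum_{i\in J}c_i\min\{\ell_i,0\}^2 .$$

This function has a Lipschitz gradient. It is strongly convex because $\sum_i|c_i|<\rho(\varphi)\le\lambda_{\min}(H_\varphi)$. At each point $z$ we have $\nabla\Phi(z)=\nabla\varphi^{I}(z)$ with $I=J\triangle A(z)$.

By (B), there are points $z^k\in S_k(\Phi)$. Along a subsequence, $A(z^k)$ equals a fixed set $A$. For $I=J\triangle A$ we then have $z^k\in S_k(\varphi^I)$, hence $z^k\to R(\varphi^I)$ along this subsequence. By (5), $A(R(\varphi^I))=A$. So $I$ is mapped to $J$.

A surjection of a finite set onto itself is injective. Under (6), however, both $\emptyset$ and $[N]$ would be mapped to $\emptyset$. □

The next lemma will let us secure (5) under (C1).

**Lemma 4.** *Let (C1) hold and let $\varphi\in\mathcal U$.*

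*(i) If $\ell$ is affine with unit gradient, $\psi=\varphi+\frac c2\ell^2\in\mathcal U$ and $\ell(R(\varphi))\neq0$, then $\ell(R(\psi))\ne0$.*

*(ii) The mapping $f(w)=R(\varphi-\langle w,\cdot\rangle)$ is continuous on $R^n$.*

**Proof.** Let $\xi$ be a linear function with unit gradient. Suppose that $\chi$ and $\chi'=\chi+\frac c2(\xi-\eta)^2$ belong to $\mathcal U$ and that $\xi(R(\chi))>\eta$. The function $\Phi=\chi+\frac c2\max\{\xi-\eta,0\}^2$ is continuously differentiable and consists of two strongly convex quadratic pieces. So (B) gives points $z^k\in S_k(\Phi)$. If $\xi(z^k)\le\eta$, then $z^k\in S_k(\chi)$, which is impossible for large $k$. Hence $\xi(z^k)>\eta$ and $z^k\in S_k(\chi')$ for large $k$. It follows that $\xi(R(\chi'))\ge\eta$.

Applying this twice, we obtain

$$\xi(R(\varphi))>\eta_1>\eta_2\ \Longrightarrow\ \xi\Big(R\big(\varphi+\tfrac{c_1}2(\xi-\eta_1)^2+\tfrac{c_2}2(\xi-\eta_2)^2\big)\Big)\ge\eta_2, \tag{7}$$

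provided that $|c_1|<\rho(\varphi)$ and the function on the right lies in $\mathcal U$.

(i) Changing the sign of $\ell$ if necessary, write $\ell=\xi-\eta$ with $\xi(R(\varphi))>\eta$. Choose $\eta<\eta_2<\eta_1<\xi(R(\varphi))$ and put

$$c_1=c\,\frac{\eta-\eta_2}{\eta_1-\eta_2},\qquad c_2=c-c_1.$$

The function in (7) is then $\psi$, up to a constant. If $\eta_2$ is close to $\eta$, then $|c_1|<\rho(\varphi)$, and (7) gives $\xi(R(\psi))\ge\eta_2>\eta$.

(ii) Write $\rho=\rho(\varphi)$. Given $t\neq0$, use (7) with $c_2=-c_1$ and $c_1(\eta_1-\eta_2)=t$. Letting $\eta_1\to\xi(R(\varphi))$ and $|c_1|\to\rho$, we get

$$\xi(R(\varphi-t\xi))\ge\xi(R(\varphi))-|t|/\rho.$$

This applies to all quadratics with Hessian $H_\varphi$, so

$$|\langle f(w')-f(w),w'-w\rangle|\le\|w'-w\|^2/\rho\quad\forall w,w'. \tag{8}$$

Let $w^j\to w$. Apply (8) to $w^j$ and each of the $n$ points obtained by adding a coordinate vector to $w$. This shows that $\{f(w^j)\}$ is bounded. If $z$ is one of its limit points, then (8) also holds with $z$ in place of $f(w)$. Therefore $|\langle z-f(w),w'-w\rangle|\le2\|w'-w\|^2/\rho$ for all $w'$, which forces $z=f(w)$. □

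We can now show that all the limits come from one limit problem.

**Theorem 2.** *Suppose that (B) and one of (C1), (C2) hold. Then there is a mapping $T_\infty$ with closed graph such that, for each $\varphi\in\mathcal U$, the inclusion*

$$0\in T_\infty(x)+\nabla\varphi(x) \tag{9}$$

*has a unique solution $\bar R(\varphi)$. The mapping $\bar R$ is continuous. Moreover, $R=\bar R$ everywhere on $\mathcal U$ under (C1), and almost everywhere under (C2).*

**Proof.** Under (C1), let $\Sigma\subseteq\mathcal U\times R^n$ be the graph of $R$.

Under (C2), the mapping $R$ is measurable. Indeed, for each closed ball $K$ the set $\{\varphi\mid S_k(\varphi)\cap K\ne\emptyset\}$ is closed. A limit $R(\varphi)$ lies in an open set $O$ exactly when some closed ball $K\subset O$ with rational center and radius meets $S_k(\varphi)$ for all large $k$. In this case let $\Sigma$ be the essential graph of $R$. It consists of the points of $\mathcal U\times R^n$ each of whose neighborhoods contains $(\chi,R(\chi))$ for a set of $\chi$ of positive measure. It is relatively closed and contains $(\chi,R(\chi))$ for almost every $\chi$.

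*Step 1.* We claim that if $(\varphi,x),(\psi,y)\in\Sigma$ and $\|H_\psi-H_\varphi\|<\delta\rho(\varphi)$, then

$$\delta\rho(\varphi)\|x-y\|\le\|\nabla\psi(x)-\nabla\varphi(x)\|. \tag{10}$$

Suppose not. Then $x\ne y$, and Lemma 2 gives

$$\psi-\varphi=\tfrac12\sum_{i=1}^Nc_i\ell_i^2,\qquad\sum_{i=1}^N|c_i|<\rho(\varphi),\qquad\ell_i(x)<0<\ell_i(y). \tag{11}$$

*Case 1: (C1) holds.* Keep the $c_i$ and replace each $\ell_i$ by $\ell_i+t_i$, where the $t_i$ range over a finite set of $L>N2^N$ small numbers. Then $\varphi^{[N]}$ differs from $\psi$ by a small linear function, so (6) holds by Lemma 4(ii).

If $i\notin I$, then $\varphi^I$ does not depend on $t_i$. For such a pair $(i,I)$, condition (5) therefore fails for at most a fraction $1/L$ of the vectors $(t_1,\dots,t_N)$. Hence some vector satisfies (5) for all these pairs. Lemma 4(i), applied to $\varphi^{I\setminus\{i\}}$, extends (5) to $i\in I$. This contradicts Lemma 3.

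*Case 2: (C2) holds.* For different $t$, the measurable sets $\{\chi\mid\ell_i(R(\chi))=t\}$ are disjoint, so all but countably many of them are null. Add small constants to the $\ell_i$ so that the sets with $t=0$ are null. The squares still form a basis, and (11) persists with slightly changed coefficients.

For $(\tilde\varphi,\tilde\psi)$ near $(\varphi,\psi)$, expand $\tilde\psi-\tilde\varphi$ in this basis and form the functions $\tilde\varphi^I$. Each map $(\tilde\varphi,\tilde\psi)\mapsto\tilde\varphi^I$ is linear and onto $\mathcal Q$, so preimages of null sets are null. Hence the hypotheses of Lemma 3 hold for almost every nearby pair. By the definition of $\Sigma$, the nearby pairs with $R(\tilde\varphi)$ close to $x$ and $R(\tilde\psi)$ close to $y$ have positive measure. They satisfy (6), which again contradicts Lemma 3.

*Step 2.* Taking $\psi=\varphi$ in (10), we see that $\Sigma$ is the graph of a single-valued mapping $\bar R$. Its domain is dense in $\mathcal U$. If points $\varphi_j$ of the domain converge in $\mathcal U$, then (10) shows that $\{\bar R(\varphi_j)\}$ is bounded. Under (C2) the set $\Sigma$ is relatively closed, so in both cases the domain is all of $\mathcal U$. By (10), $\bar R$ is continuous.

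*Step 3.* Let $x=\bar R(\varphi)$, and let $\psi\in\mathcal U$ satisfy $\nabla\psi(x)=\nabla\varphi(x)$. The functions $(1-t)\varphi+t\psi$, $0\le t\le1$, lie in $\mathcal U$ and have the same gradient at $x$. The set of those $t$ at which $\bar R$ takes the value $x$ is closed by continuity and open by (10). Hence $\bar R(\psi)=x$.

Let $T_\infty$ be the mapping with graph $\{(\bar R(\varphi),-\nabla\varphi(\bar R(\varphi)))\mid\varphi\in\mathcal U\}$. We have just shown that $x$ solves (9) if and only if $x=\bar R(\varphi)$. In particular, for a fixed $H\in\mathcal H$, the relation $v\in T_\infty(x)$ is equivalent to

$$\bar R\big(\tfrac12\langle H\cdot,\cdot\rangle-\langle Hx+v,\cdot\rangle\big)=x.$$

So the graph is closed. □

For $1<\kappa<\infty$, put

$$\Lambda=\frac{\kappa+1}{\kappa-1},\qquad\mathcal H_\kappa=\big\{H=H^\top\ \big|\ \max\{\lambda_{\max}(H),1\}<\kappa\min\{\lambda_{\min}(H),1\}\big\}.$$

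For $\kappa=\infty$, put $\Lambda=1$ and let $\mathcal H_\infty$ consist of all symmetric positive definite matrices. The sets $\mathcal H_\kappa$ are open and convex.

**Corollary 1.** *Let the assumptions of Theorem 2 hold with $\mathcal H\supseteq\mathcal H_\kappa$, and put $r(a)=\bar R(\varphi_a)$. Then the mappings $a\mapsto r(a)$ and $a\mapsto a-r(a)$ are Lipschitz with constant $\Lambda$. If $\kappa=\infty$, then $T_\infty$ is maximal monotone.*

**Proof.** Let $v\in T_\infty(x)$ and $u\in T_\infty(y)$, and put $d=y-x$, $z=v-u$. If $z=Hd$ with $H\in\mathcal H$, then both $x$ and $y$ solve (9) for the quadratic with gradient $H(\cdot-x)-v$. Thus

$$z=Hd,\quad H\in\mathcal H\quad\Longrightarrow\quad d=z=0. \tag{12}$$

Take $x=r(a)$, $y=r(b)$, $v=a-x$ and $u=b-y$, so that $z-d=a-b$. If $E$ is symmetric and $\|E\|<1/\Lambda$, then $I+E$ and $(I+E)^{-1}$ belong to $\mathcal H_\kappa$. If $\|d\|>\Lambda\|a-b\|$, Lemma 1(ii) gives such an $E$ with $(I+E)d=z$. If $\|z\|>\Lambda\|a-b\|$, it gives one with $(I+E)z=d$. Both cases contradict (12).

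For $\kappa=\infty$, Lemma 1(i) and (12) show that $T_\infty$ is monotone. It is maximal because $I+T_\infty$ is onto; see [16]. □

## 5 Convergence Properties

We return to MVI (1) and state the main result. Let $\mathcal U_\kappa$ be the set of quadratic stabilizers with condition number less than $\kappa$.

**Theorem 3.** *Let (A1)–(A3) hold and let $1<\kappa\le\infty$.*

*(i) Suppose that the method converges for every $\varphi\in\mathcal U_\kappa$, and let $r(a)$ be its limit for $\varphi_a$. Then $r$ is a retraction of $R^n$ onto $X^*$, and for all $a,b$*

$$\|r(a)-r(b)\|\le\Lambda\|a-b\|,\qquad\|a-r(a)\|\le\Lambda\operatorname{dist}(a,X^*). \tag{13}$$

*If $\kappa=\infty$, then $X^*$ is convex, and for each quadratic stabilizer $\varphi$ the limit minimizes $\varphi$ over $X^*$.*

*(ii) Suppose that the method converges for almost every $\varphi\in\mathcal U_\kappa$. Then its limit agrees almost everywhere with a continuous mapping $\bar R$ of $\mathcal U_\kappa$ onto a closed set $C\subseteq X^*$. The conclusions of (i) hold with $\bar R$ in place of the limit and $C$ in place of $X^*$.*

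**Proof.** The mappings $T_k=kT$ have closed graphs and satisfy (B) by Theorem 1. The Hessians of the functions in $\mathcal U_\kappa$ form an open convex cone containing $\mathcal H_\kappa$. So Theorem 2 and Corollary 1 apply in both cases.

Let $C$ be the range of $\bar R$, which is also the domain of $T_\infty$. Limits of exact sequences solve (1), the mapping $\bar R$ is continuous, and $X^*$ is closed. Hence $C\subseteq X^*$.

For $\lambda>0$, the stabilizers $\varphi$ and $\lambda\varphi$ have the same exact sequences. Thus $\bar R(\lambda\varphi)=\bar R(\varphi)$ almost everywhere, and by continuity everywhere. For $x\in C$, the set $T_\infty(x)$ is therefore a nonempty closed cone and contains $0$. It follows that $C$ is the fixed point set of $r$, so $C$ is closed and $r$ is a retraction onto it. Corollary 1 gives (13) with $C$ in place of $X^*$; for the second inequality take $b\in C$.

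If $\kappa=\infty$, then $C$ is the fixed point set of a nonexpansive mapping, so it is convex. By (13), $r$ is the projection onto $C$. The graph of $T_\infty$ is $\{(r(a),a-r(a))\mid a\in R^n\}$, hence $T_\infty=N_C$. Now (9) says that $\bar R(\varphi)$ minimizes $\varphi$ over $C$.

Finally, each $y\in X^*$ solves (2) with $\varphi=\varphi_y$ for all $\varepsilon$. In case (i) this gives $r(y)=y$, so $C=X^*$. □

Thus, under (A1)–(A3), either the method fails to converge for a set of quadratic stabilizers of positive measure, or almost every quadratic stabilizer selects its own minimizer over one fixed convex set of solutions. Three examples show the limits of the theorem.

**Example 1.** Both constants in (13) are sharp. Let $\kappa<\infty$ and $\tau=\sqrt{\Lambda^2-1}$, and put

$$X=[-1,1]\times R,\qquad G(x)=(0,\ x_2-\tau x_1).$$

This is an affine $P_0$-mapping. Condition (A3) holds with $D=[-1,1]\times[-\tau,\tau]$ and $y=(x_1,\tau x_1)$. The set $X^*$ is a segment with direction $d=(1,\tau)$, and $\|d\|=\Lambda$.

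Let $\varphi\in\mathcal U_\kappa$. After scaling, $\|H_\varphi-I\|<1/\Lambda$, so the first coordinate of $H_\varphi d$ is positive. Hence $\partial_1\varphi$ is strictly increasing in $x_1$ along $X^*$. Every limit point $x$ of an exact sequence satisfies $-\partial_1\varphi(x)\in N_{[-1,1]}(x_1)$, and is therefore unique. So the method converges for all $\varphi\in\mathcal U_\kappa$. Here $r(a)=(a_1,\tau a_1)$ for $|a_1|\le1$. Equality holds in (13) for $a=(t,0)$, $b=0$ and for $a=(0,t)$, respectively, when $t$ is small.

**Example 2.** The metric must be allowed to vary. In Example 1, replace $\tau x_1$ by any continuous function $h(x_1)$. The method converges for every $\varphi_a$, and $X^*$ is the graph of $h$. If $h$ is not Lipschitz, Theorem 3(i) shows that convergence fails for some quadratic stabilizers with condition numbers arbitrarily close to $1$.

**Example 3.** In (ii), $C$ may differ from $X^*$. Let $X=R^2$ and $G(x)=\|x-z\|^2x$ with $z\ne0$. Then (A3) holds with $D=\{0\}$, and $X^*=\{0,z\}$. An exact sequence can accumulate at $z$ only if $\nabla\varphi(z)$ is a multiple of $z$. Hence the method converges to $0$ for almost every quadratic stabilizer.

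The constants in (13) do not depend on the dimension, and Theorem 2 needs no continuity under (C1). This gives an infinite-dimensional version in which weak convergence suffices.

**Theorem 4.** *Let $T$ be any multi-valued mapping in a real Hilbert space, let $X^*=T^{-1}(0)$, and let $1<\kappa\le\infty$. Suppose that (2) is solvable for all $\varepsilon>0$ and all strongly convex $\varphi$ with Lipschitz gradient. Suppose also that, for each continuous strongly convex quadratic $\varphi$ with condition number less than $\kappa$, every exact sequence converges weakly to a point of $X^*$. Then the conclusions of Theorem 3(i) hold in this space.*

**Proof.** As before, $r$ takes values in $X^*$ and fixes each point of $X^*$. Given $a\neq b$, let $V$ be the span of $a-b$ and $r(a)-r(b)$, and let $P$ be the orthogonal projector onto $V$. For $z\in V$, define

$$T_k(z)=V\cap\bigcup_{Px=z}\big(kT(x)+(I-P)(x-a)\big).$$

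For a differentiable function $\chi$ on $V$, the set $S_k(\chi)$ is the image under $P$ of the solution set of (2) with $\varepsilon=1/k$ and

$$\varphi(x)=\chi(Px)+\tfrac12\|(I-P)(x-a)\|^2.$$

Hence (B) and (C1) hold in $V$ with $\mathcal H=\mathcal H_\kappa$. The choices $\chi=\frac12\|\cdot-Pa\|^2$ and $\chi=\frac12\|\cdot-Pb\|^2$ give $\varphi_a$ and $\varphi_b$. By Corollary 1, the vectors $r(a)-r(b)$ and $a-b-r(a)+r(b)$ have norms at most $\Lambda\|a-b\|$. This proves (13).

For $\kappa=\infty$ it follows that $X^*$ is closed and convex and that $r$ is the projection onto it. For a quadratic with Hessian $H$, apply this result to $H^{-1}T$ in the inner product $\langle H\cdot,\cdot\rangle$. □

We return to $R^n$ and characterize convergence in the presence of errors. Let $T_0(x)$ be the set of all limits $v=\lim w^k/\varepsilon_k$, where $w^k\in T(x^k)$, $x^k\to x$ and $0<\varepsilon_k\to0$. Under (A1) and (A2), the domain of $T_0$ is $X^*$, and $0\in T_0(y)$ for all $y\in X^*$. By Definition 1,

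$$x\text{ is the limit of an inexact sequence for }\varphi\iff-\nabla\varphi(x)\in T_0(x). \tag{14}$$

We introduce the following condition.

**(A4)** *$\langle v,x-y\rangle\ge0$ for all $x,y\in X^*$ and $v\in T_0(x)$.*

It involves only the behavior of $G$ near $X^*$. It holds if $G$ is pseudomonotone, and also if the solution is unique.

**Theorem 5.** *Let (A1) and (A2) hold. All inexact sequences converge for every stabilizer if and only if (A3) and (A4) hold. In that case $X^*$ is nonempty and convex, and each inexact sequence converges to the normal solution.*

**Proof.** Suppose that all inexact sequences converge. Then (A3) holds by Theorem 1. If (A4) fails for some $x,y,v$, Lemma 1(i) gives a positive definite $H$ with $H(y-x)=v$. For $\varphi=\frac12\langle H(\cdot-y),\cdot-y\rangle$, both $x$ and $y$ satisfy (14). Interlacing the corresponding sequences gives a contradiction.

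Conversely, let (A3) and (A4) hold. By Theorem 1, inexact sequences exist and are bounded. By (14) and (A4), each of their limit points $x$ lies in $X^*$ and satisfies $\langle\nabla\varphi(x),y-x\rangle\ge0$ for all $y\in X^*$. So $x$ is the unique minimizer of $\varphi$ over $\operatorname{conv}X^*$. Taking $\varphi=\varphi_a$ with $a\in\operatorname{conv}X^*$, we obtain $a\in X^*$. □

## 6 Application to Partitionable Variational Inequalities

Let $M=\{1,\dots,m\}$ and $X=\prod_{s\in M}X_s$, where the sets $X_s\subseteq R^{n_s}$ are nonempty, closed and convex. We write $x=(x_s\mid s\in M)$. A stabilizer is *separable* if it is a sum of stabilizers on the sets $X_s$. For such stabilizers the exact condition for convergence is an order monotonicity property of $T_0$, close to the $P_0(M)$ property used in [1].

**Proposition 2.** *Let (A1)–(A3) hold. All inexact sequences converge for every separable stabilizer if and only if, for any $x\ne y$, $v\in T_0(x)$ and $u\in T_0(y)$, there is an index $s$ such that*

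$$(x_s,v_s)\ne(y_s,u_s)\quad\text{and}\quad\langle v_s-u_s,x_s-y_s\rangle\ge0.$$

**Proof.** By Theorem 1, convergence means that only one point satisfies (14). Suppose that two points $x\neq y$ satisfy it for a separable $\varphi$, and put $v=-\nabla\varphi(x)$, $u=-\nabla\varphi(y)$. In each block, either $(x_s,v_s)=(y_s,u_s)$ or $\langle v_s-u_s,x_s-y_s\rangle<0$. So the condition fails.

Conversely, if it fails, Lemma 1(i) gives positive definite matrices $H_s$ with $H_s(y_s-x_s)=v_s-u_s$; take $H_s=I$ when $x_s=y_s$. Both $x$ and $y$ satisfy (14) for the separable quadratic with block gradients $H_s(\cdot-x_s)-v_s$. □

Example 1 shows that the $P_0(M)$ property does not lead to the normal solution. We now describe a class of order monotone problems for which the method does reach it. As in [1], a single-valued $F$ is a *strict $P(M)$-mapping* if there is $\gamma>0$ such that any $u\ne u'$ admit an index $s$ with

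$$\langle F_s(u)-F_s(u'),u_s-u'_s\rangle>\gamma\|u_s-u'_s\|^2.$$

Given matrices $B_s$, write $Bx=(B_sx_s\mid s\in M)$ and consider

$$G(x)=\prod_{s\in M}\big(B_s^\top F_s(Bx)+Q_s(x_s)\big). \tag{15}$$

**Theorem 6.** *Let $G$ have the form (15), where $F$ is a locally Lipschitz strict $P(M)$-mapping on $BX$ and each $Q_s$ is a monotone K-mapping on $X_s$. If (A3) holds, then $X^*$ is convex and, for every stabilizer, all inexact sequences converge to the normal solution.*

**Proof.** By Theorem 5, it suffices to verify (A4). The mappings $Q_s+N_{X_s}$ are monotone. Hence, for $y\in X^*$ and $w\in T(z)$,

$$\langle w_s,z_s-y_s\rangle\ge\langle F_s(Bz)-F_s(By),B_s(z_s-y_s)\rangle\quad\forall s\in M. \tag{16}$$

Taking $w=0$, we see that $B$ has a constant value $u^*$ on $X^*$.

Let $v\in T_0(x)$, with sequences $x^k,w^k,\varepsilon_k$ as in the definition, and put $d^k=Bx^k-u^*$. We claim that $\|d^k\|^2=o(\varepsilon_k)$. Otherwise, along a subsequence, $\|d^k\|^2\ge c\varepsilon_k$ with $c>0$, and $d^k/\|d^k\|\to d$. Let $J=\{s\mid d_s\ne0\}$. Let $u^k\in BX$ agree with $Bx^k$ in the blocks of $J$ and with $u^*$ in the others. Then $\|u^k-Bx^k\|=o(\|d^k\|)$. The strict $P(M)$ property for the pair $u^k,u^*$ yields an index $s\in J$, which we may take to be fixed. Since $F$ is Lipschitz near $u^*$,

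$$\langle F_s(Bx^k)-F_s(u^*),d_s^k\rangle\ge(\gamma\|d_s\|^2-o(1))\|d^k\|^2.$$

By (16) with $y=x$, the left side is at most $\|w^k\|\,\|x^k-x\|=o(\varepsilon_k)$. This contradiction proves the claim.

Now take any $y\in X^*$. Summing (16) over $s$ gives $\langle w^k,x^k-y\rangle\ge-L\|d^k\|^2$ for large $k$, where $L$ is a local Lipschitz constant of $F$. Dividing by $\varepsilon_k$ and passing to the limit, we obtain (A4). □

## 7 Application to Oligopolistic Problems

We consider a variant of the market in [1]. Firms may own several plants and all prices may be nonlinear, but the prices are smooth and there are no joint bounds on supply.

The set $M$ of firms is divided into groups $I_1,\dots,I_l$, and group $I_j$ makes product $j$. Firm $s$ chooses its plant outputs $x_s$ from a nonempty convex compact set $X_s\subset R_+^{n_s}$. Its supply $u_s=B_sx_s$ is the sum of these outputs, and its cost $f_s:R^{n_s}\to R$ is convex and possibly nonsmooth. The price of product $j$ is $p_j(\sigma_j)$, where $\sigma_j$ is the total supply of products $1,\dots,j$. We suppose that each $p_j$ is concave and twice continuously differentiable on $[0,\infty)$, with $p_j'<0$.

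The profit $u_sp_j(\sigma_j)-f_s(x_s)$ of a firm $s\in I_j$ is concave in $x_s$. So the Nash equilibria are the solutions of (1), (15) with

$$Q_s=\partial f_s,\qquad F_s(u)=-p_j(\sigma_j)-u_sp_j'(\sigma_j).$$

Equilibria need not be unique, for instance when two plants of a firm have the same linear cost. Nor need the mapping be monotone. For two firms and one price $p(\sigma)=c-\sigma-\sigma^9$, we have $\langle F'(u)h,h\rangle=-12$ at $u=(1,0)$, $h=(-1,2)$.

**Proposition 3.** *Under the above assumptions the set of equilibria is nonempty and convex. For every stabilizer $\varphi$, all inexact sequences converge to the equilibrium that minimizes $\varphi$.*

**Proof.** Condition (A3) holds with $D=X$, and $F$ is locally Lipschitz. Let $u\ne u'$, and let $j$ be the first product for which the supply of some firm differs. By symmetry we may suppose that $\sigma_j\ge\sigma_j'$. Then $u_s>u_s'$ for some $s\in I_j$. The functions $-p_j$ and $-p_j'$ are nondecreasing and $u'_s\ge0$, so

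$$F_s(u)-F_s(u')\ge-p_j'(\sigma_j)(u_s-u_s')\ge|p_j'(0)|\,(u_s-u_s').$$

Thus $F$ is a strict $P(M)$-mapping with $\gamma=\frac12\min_j|p_j'(0)|$, and Theorem 6 applies. □
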